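# A HEIGHT–ITERATION TRADE-OFF FOR FINITE-BARRIER INTERIOR-POINT ALGORITHMS IN SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cho's large-update algorithm for semidefinite optimization uses a kernel function with parameters $q,\sigma$ whose boundary value, or height, is finite. We determine how low such a barrier can be. For each order $n$ we give one problem with two constraints on which every kernel with growth term $(t^2-1)/2$, a convex nonincreasing barrier term and height at most $H$ needs $\Omega(\frac{\theta n}{H}\log\frac n\varepsilon)$ iterations. This holds for every accuracy $\varepsilon\le1$ and every sequence of common primal-dual step sizes. It assumes a central start, a threshold $\mathcal O(n)$, an update parameter $\theta$ bounded away from $1$, and $1\le H\le c\theta^2n$ for a constant $c>0$. A piecewise quadratic kernel attains the bound for $H\le\theta\sqrt n$. For Cho's kernel with fixed $\theta$ and $q^\sigma\le\sqrt n$, the worst-case count under the best step sizes is $\Theta(\frac{\sigma\log q}{q^\sigma}\,n\log\frac n\varepsilon)$. Consequently, the condition $q^\sigma=\Omega(n^2)$ behind the bound $\mathcal O(\sqrt n(\log n)\log\frac n\varepsilon)$ can be relaxed to $q^\sigma=\Omega(\sqrt n)$, and no further.

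**Key words:** *finite barrier, kernel function, iteration lower bound, large-update method, semidefinite optimization*

**Mathematics Subject Classification:** *90C22, 90C51, 90C60*

---

## 1 Introduction

We study the semidefinite optimization (SDO) problem

$$\min\{C\bullet X: A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\} \tag{1.1}$$

together with its dual

$$\max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}, \tag{1.2}$$

where the matrices are symmetric of order $n$.

Peng, Roos and Terlaky [14] showed that suitable kernel functions give large-update interior-point methods an $\mathcal O(\sqrt n(\log n)\log\frac n\varepsilon)$ iteration bound. Bai, El Ghami and Roos [4] found that, for linear optimization (LO), the kernel need not tend to infinity at the boundary. El Ghami, Roos and Steihaug [9] extended this to SDO, and Cho [6] treated the family

$$\psi_{q,\sigma}(t):=\frac{(\log q)(t^2-1)}2+\frac{q^{\sigma(1-t)}-1}{\sigma},\qquad q\ge e,\ \sigma\ge1. \tag{1.3}$$

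These barriers are finite but high: the parameters in [6, Theorem 4.9] satisfy $q^\sigma=\Omega(n^2)$. We ask whether the algorithm needs this height, or whether better step sizes could replace it.

The lower bounds in the literature do not decide this. Todd and Ye [15] proved that a broad class of long-step LO methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [8] bent the central path by repeating constraints, a device that we also use, and tropical constructions rule out strong polynomiality [2, 3]. The bounds in [2, 3, 8] apply to short-step methods as well, so they cannot exceed the short-step bound $\mathcal O(\sqrt n\log\frac n\varepsilon)$. We know of no published lower bound in terms of the height of the kernel.

Our results concern the algorithm of [6] with a central start, a threshold $\tau=\mathcal O(n)$, an update parameter $\theta$ bounded away from $1$, and large $n$.

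- A kernel as in Definition 3.1 of height at most $H$, where $1\le H\le c\theta^2n$, needs $\Omega(\frac{\theta n}H\log\frac n\varepsilon)$ iterations whatever the step sizes (Theorem 4.3). The problem used depends only on $n$.
- This bound is attained for $H\le\theta\sqrt n$ (Theorem 4.7). Hence, when $\theta\sqrt n\to\infty$, the least height that permits $\mathcal O(\sqrt n\log\frac n\varepsilon)$ iterations is $\Theta(\theta\sqrt n)$.
- For (1.3) with fixed $\theta$, $\tau\ge1$ and $q^\sigma\le\sqrt n$, the best possible worst-case count is $\Theta(\frac{\sigma\log q}{q^\sigma}n\log\frac n\varepsilon)$ (Corollary 4.8). This runs from $\Theta(n\log\frac n\varepsilon)$ for fixed parameters to $\Theta(\sqrt n(\log n)\log\frac n\varepsilon)$ at $q^\sigma=\sqrt n$. For $q=e$, $\tau=n$ and $1\ll e^\sigma\ll\sqrt n$, our upper and lower bounds differ by a factor $2+o(1)$ (Theorem 4.9).
- For the default step size of [6] and fixed $\theta$, the bound of [6, Theorem 4.9] has the exact order (Proposition 4.10).

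In our example the iterates travel along a parabola. A step of scaled length $s$ loses about $ns^2/2$ of the slack to the parabola, while a kernel of height $H$ restores at most $H$ per unit of step size. Comparing the two amounts gives the lower bound.

Section 2 describes the algorithm, Section 3 collects properties of finite kernels, and Section 4 proves the iteration bounds.

Notation: $\mathbf E$ is an identity matrix, with its order as a subscript where needed. The symbol $\oplus$ denotes a block diagonal sum and $\|\cdot\|$ the Frobenius norm. The eigenvalues of a symmetric matrix $V$ are $\lambda_1(V)\le\dots\le\lambda_n(V)$, and scalar functions act on $V$ through them. Logarithms are natural.

## 2 Preliminaries

Let the $A_i$ be linearly independent, and let (1.1) and (1.2) be strictly feasible. For $\mu>0$, the $\mu$-center is the unique strictly feasible point with $XS=\mu\mathbf E$. At a strictly feasible point, the Nesterov–Todd scaling [12] is $D:=\big(X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}\big)^{1/2}$. Put

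$$V:=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X:=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S:=\frac{D\Delta SD}{\sqrt\mu},$$

so that $V^2=D^{-1}XSD/\mu$. The search direction of a kernel $\psi$ is the unique solution of

$$A_i\bullet\Delta X=0\ \ (1\le i\le m),\qquad \sum_{i=1}^m\Delta y_iA_i+\Delta S=0,\qquad D_X+D_S=-\psi'(V). \tag{2.1}$$

It satisfies $D_X\bullet D_S=0$. The proximity measures are $\Psi:=\mathbf{Tr}\,\psi(V)$ and $\delta:=\frac12\|\psi'(V)\|$. We use the algorithm of [6], with the step sizes left free.

---

**Primal-Dual Algorithm**

Input: a kernel $\psi$, a threshold $\tau$, an update parameter $\theta$ and an accuracy $\varepsilon$.

Start with $\mu=1$ at the $1$-center. While $n\mu\ge\varepsilon$, perform an *outer iteration*:

1. Replace $\mu$ by $(1-\theta)\mu$.
2. While $\Psi>\tau$, perform an *inner iteration*: solve (2.1), choose $\alpha>0$ with $X+\alpha\Delta X\succ0$ and $S+\alpha\Delta S\succ0$, and add $\alpha(\Delta X,\Delta y,\Delta S)$ to $(X,y,S)$.

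---

A *run* is any execution of this algorithm. Its step sizes may be chosen with full knowledge of the problem, and they need not decrease $\Psi$. For given $n,\theta,\varepsilon$, let $I(\psi,\tau)$ be the supremum, over all problems of order $n$, of the least number of inner iterations in a run. A lower bound on $I$ therefore applies to every step size rule. Our upper bounds come from explicit rules.

We fix $\bar\theta\in(0,1)$ and $\kappa\ge1$, and always assume

$$n\ge4,\qquad 0<\varepsilon\le1,\qquad 0<\theta\le\bar\theta,\qquad 0<\tau\le\kappa n .$$

Implied constants depend only on $\bar\theta$ and $\kappa$, and also on $\theta$ when it is said to be fixed. Put

$$\beta:=(1-\theta)^{-1/2},\qquad \bar\beta:=(1-\bar\theta)^{-1/2},\qquad M:=\bar\beta(1+2\sqrt\kappa).$$

An update of $\mu$ multiplies $V$ by $\beta$, and $\theta/2\le\beta-1\le\beta\theta$. Since $\theta\le-\log(1-\theta)\le\theta/(1-\bar\theta)$, the number $J$ of outer iterations satisfies

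$$(1-\bar\theta)\log\frac n\varepsilon\le\theta J\le2\log\frac n\varepsilon. \tag{2.2}$$

## 3 Kernel Functions

Multiplying a kernel by a constant only rescales $\tau$ and $\alpha$. To make the height meaningful, we normalize the growth term.

**Definition 3.1.** A *finite kernel* is a function $\psi(t)=\frac{t^2-1}2+\psi_b(t)$ on $(0,\infty)$, where $\psi_b$ is continuously differentiable, convex, nonincreasing and bounded above, with $\psi_b(1)=0$ and $\psi_b'(1)=-1$. Its *height* is $\lim_{t\to0^+}\psi(t)$.

**Lemma 3.2.** *A finite kernel of height at most $H$ has the following properties.*

*(i) $\psi'(t)$ has the sign of $t-1$, and $|\psi'(t)|\ge|t-1|$.*

*(ii) $\frac12(t-1)^2\le\psi(t)\le(t-1)\psi'(t)\le\psi'(t)^2$. In particular, $\Psi\le4\delta^2$.*

*(iii) $\psi'(t)/t$ is nondecreasing, so $w\mapsto\psi(\sqrt w)$ is convex.*

*(iv) $\psi(t)\le t^2/2$ for $t\ge1$, $\psi(t)\le H$ for $t\le1$, and $-t\psi'(t)\le H$ for all $t>0$.*

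*Proof.* Part (i) holds because $\psi'(t)-(t-1)=\psi_b'(t)-\psi_b'(1)$. Integration, convexity and (i) give (ii). For (iii), write $\psi'(t)/t=1-|\psi_b'(t)|/t$. For (iv), note that $\psi_b\le0$ on $[1,\infty)$, and that convexity gives $\psi(t)-t\psi'(t)\le H$. □

We use two families of finite kernels. For $p\ge1$ and $H\ge1$, let

$$\phi_p(t):=\frac{t^2-1}2+\frac{e^{p(1-t)}-1}p,\qquad \chi_H(t):=\begin{cases}H(1-t)^2,&t\le1,\\ \frac12(t-1)^2,&t\ge1.\end{cases}$$

The first is the kernel of [4], and its height is less than $e^p/p$. The second has height $H$. It weights the two signs of $\mathbf E-V$ differently, an idea that we take from Ai and Zhang [1]; see [10] for SDO and [7] for a square-root version.

**Remark 3.3.** With $p=\sigma\log q$ we have $\psi_{q,\sigma}=(\log q)\phi_p$. A run for $\psi_{q,\sigma}$ with threshold $\tau$ and step sizes $\alpha$ is thus a run for $\phi_p$ with threshold $\tau/\log q$ and step sizes $\alpha\log q$. The product $\alpha\delta$ is the same in both. If $\tau\ge1$, the new threshold is at least $1/p$.

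**Lemma 3.4.** *For the kernel $\phi_p$, suppose that $\Psi>1/p$. Then every $t>0$ with $t\ge\lambda_1(V)-\frac1{2p}$ satisfies $\phi_p'(t)\ge-10\delta$ and $\phi_p''(t)\le14p\delta$.*

*Proof.* We have $\phi_p'(t)=t-e^{p(1-t)}$ and $\phi_p''(t)=1+pe^{p(1-t)}$.

Suppose that $\delta\le\frac14$. Each eigenvalue $\lambda$ of $V$ then has $|\phi_p'(\lambda)|\le\frac12$, so $e^{p(1-\lambda)}\ge\frac12$. Thus $\phi_p''\ge p/2$ between $1$ and $\lambda$, and

$$\phi_p(\lambda)\le(\lambda-1)\phi_p'(\lambda)\le\frac2p\,\phi_p'(\lambda)^2 .$$

Summing gives $\Psi\le8\delta^2/p<1/p$, a contradiction. Hence $\delta>\frac14$.

Next, $e^{p(1-\lambda_1(V))}\le1+2\delta\le6\delta$. This is trivial if $\lambda_1(V)\ge1$, and otherwise it follows from $|\phi_p'(\lambda_1(V))|\le2\delta$. So $e^{p(1-t)}\le6\sqrt e\,\delta\le10\delta$ in the stated range. Both claims follow, since $1\le4p\delta$. □

## 4 Complexity Results

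We begin with the example. Let $N:=n-2\ge n/2$, $m=2$, $b=(0,-1)^T$ and

$$C=\begin{pmatrix}1&0\\0&0\end{pmatrix}\oplus0,\qquad A_1=-\left[\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus\mathbf E_N\right],\qquad A_2=-\left[\begin{pmatrix}0&0\\0&1\end{pmatrix}\oplus0\right]. \tag{4.1}$$

With $y=(z,w)$, the dual problem minimizes $w$ subject to $w\ge z^2$ and $N$ copies of $z\ge0$. The matrices

$$X=\begin{pmatrix}w&-z\\-z&1\end{pmatrix}\oplus\frac{2z}N\mathbf E_N,\qquad S=\begin{pmatrix}1&z\\z&w\end{pmatrix}\oplus z\mathbf E_N \tag{4.2}$$

satisfy the linear constraints, and they are positive definite exactly when $z>0$ and $w>z^2$. Their product is

$$XS=(w-z^2)\mathbf E_2\oplus\frac{2z^2}N\mathbf E_N. \tag{4.3}$$

Define $r:=\sqrt{(w-z^2)/\mu}$ and $v:=z\sqrt{2/(N\mu)}$. Since $D$ is block diagonal,

$$V=r\mathbf E_2\oplus v\mathbf E_N,\qquad \Psi=2\psi(r)+N\psi(v).$$

The starting point has $r=v=1$, and an update of $\mu$ multiplies $r$ and $v$ by $\beta$.

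**Lemma 4.1.** *Every iterate of a run on (4.1) has the form (4.2). An inner iteration with step size $\alpha$ gives*

$$v_+=v-\frac\alpha2\psi'(v),\qquad r_+^2=r^2-\alpha r\psi'(r)-\frac N2(v_+-v)^2. \tag{4.4}$$

*Proof.* Let $(\Delta X,\Delta S)$ be the derivative of the affine map (4.2) in a direction $(\Delta z,\Delta w)$. It satisfies the first two equations of (2.1). Differentiating (4.3) and conjugating by $D$ gives

$$\mu(D_XV+VD_S)=(\Delta w-2z\Delta z)\mathbf E_2\oplus\frac{4z\Delta z}N\mathbf E_N .$$

The block diagonal matrix $D_X$ commutes with $V$. So the last equation of (2.1) holds if we choose

$$\Delta z=-\tfrac12\psi'(v)\sqrt{N\mu/2},\qquad \Delta w=2z\Delta z-\mu r\psi'(r).$$

By uniqueness, this is the search direction. Substituting $z+\alpha\Delta z$ and $w+\alpha\Delta w$ in the definitions of $v$ and $r$ gives (4.4). □

A run could try to build up a large slack $r$ and spend it on long steps later. The next lemma shows that a low barrier does not allow this.

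**Lemma 4.2.** *Let $\psi$ be a finite kernel of height at most $H$, where $H\ge1$ and $\eta:=6M\sqrt{H/N}\le\frac14$. Consider any run on (4.1).*

*(i) Every outer iteration ends with $1-\eta\le v\le M/\bar\beta$ and $r\le4M\sqrt H$.*

*(ii) If $\tau\ge6HM^2$, then every inner iteration satisfies $N\psi(v)>\tau-4HM^2$ and $|v_+-v|\le\eta$. If moreover $r>1$, then $r_+/v_+\le\max\{2,r/v\}$.*

*Proof.* At the end of an outer iteration, Lemma 3.2(ii) gives

$$(r-1)^2+\frac N2(v-1)^2\le\tau\le2\kappa N. \tag{4.5}$$

Hence $v\le1+2\sqrt\kappa=M/\bar\beta$. If $\tau<6HM^2$, the rest of (i) also follows from (4.5).

Now let $\tau\ge6HM^2$. We prove (ii), and with it the invariant

$$1-\eta\le v\le M,\qquad r\le2\sqrt H\,v, \tag{4.6}$$

which implies (i). The invariant holds at the start. It survives an update of $\mu$, because $v\le M/\bar\beta$ just before the update.

Consider an inner iteration from a point satisfying (4.6). By Lemma 3.2(iv), $2\psi(r)\le\max\{2H,r^2\}\le4HM^2$. Since $\Psi>\tau$,

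$$N\psi'(v)^2\ge N\psi(v)>\tau-4HM^2\ge2H.$$

Put $\xi:=|v_+-v|\sqrt{N/(2H)}$. Then $\xi\ge\alpha/2$, so (4.4) and Lemma 3.2(iv) yield

$$0<r_+^2\le r^2+2H\xi-H\xi^2=r^2+H-H(\xi-1)^2. \tag{4.7}$$

Thus $\xi\le1+\sqrt{1+4M^2}\le4M$, which gives $|v_+-v|\le\eta$. The step moves $v$ in the direction of $1$, so $1-\eta\le v_+\le M$. For $r_+$ there are three cases.

- If $r\le1$, then (4.7) and $v_+\ge\frac34$ give $r_+^2\le2H\le4Hv_+^2$.
- If $1<r\le v$, then $r_+\le r\le v\le v_++\eta\le2v_+$.
- If $r>\max\{1,v\}$, then (4.4) and Lemma 3.2(iii) give
$$\frac{r_+^2}{r^2}\le1-\alpha\frac{\psi'(r)}r\le1-\alpha\frac{\psi'(v)}v\le\frac{v_+^2}{v^2}.$$

This proves (4.6) and (ii). □

**Theorem 4.3.** *There is a constant $c=c(\bar\theta,\kappa)>0$ with the following property. If $\psi$ is a finite kernel of height at most $H$ and $1\le H\le c\theta^2n$, then every run on (4.1) has at least*

$$c\,\frac{\theta n}H\log\frac n\varepsilon$$

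*inner iterations.*

*Proof.* We may assume that the run terminates. The hypothesis gives $\eta\le6M\sqrt{2c}\,\theta$ and $n\ge1/c$. By (2.2), we can choose $c$ so small that $\eta\le\theta/(8\bar\beta)$ and $\theta J\ge16M$.

Let $\gamma:=1+\theta/4$. In each outer iteration, take the longest initial string of inner iterations that start with $v>\gamma$, and call these iterations *counted*. A counted iteration decreases $v$ by

$$s=\frac\alpha2\psi'(v)\ge\frac{\alpha\theta}8. \tag{4.8}$$

Let $K$ be the total number of counted iterations and $d$ the sum of their decreases.

We first bound $d$ from below. Let $v^{(j)}$ be the value of $v$ at the end of outer iteration $j$, with $v^{(0)}=1$. The counted string of outer iteration $j$ starts at $\beta v^{(j-1)}$ and ends at or below $\max\{\gamma,v^{(j)}\}$. For $v\ge1-\eta$,

$$\beta v-\gamma\ge\frac\theta2-\frac\theta8-\frac\theta4=\frac\theta8,\qquad \beta v-v\ge\frac\theta8 .$$

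By Lemma 4.2(i) and a shift of the summation index,

$$d\ge\sum_{j=0}^{J-1}\Big(\beta v^{(j)}-\max\{\gamma,v^{(j)}\}\Big)-M\ge\frac{\theta J}8-M\ge\frac{\theta J}{16}. \tag{4.9}$$

Next, (4.4), (4.8) and Lemma 3.2(iv) show that a counted iteration satisfies

$$\frac N2s^2\le r^2-r_+^2+\frac{8H}\theta s .$$

The terms in $r$ telescope along each string, and each string starts with $r^2\le16\bar\beta^2M^2H$. Summing over all strings and using (4.9), we obtain

$$\frac N2\sum s^2\le16\bar\beta^2M^2HJ+\frac{8Hd}\theta\le c_1\frac{Hd}\theta,\qquad c_1:=256\bar\beta^2M^2+8.$$

The Cauchy–Schwarz inequality gives $d^2\le K\sum s^2$. Therefore

$$K\ge\frac{N\theta d}{2c_1H}\ge\frac{1-\bar\theta}{64c_1}\cdot\frac{\theta n}H\log\frac n\varepsilon,$$

by (4.9) and (2.2). Decreasing $c$ if necessary completes the proof. □

We turn to upper bounds. In [6], a bound on $\Psi$ keeps the iterates away from the boundary, and this is what requires a high barrier. We let the step size do that work instead. In place of exponential convexity, we compare a matrix product with its symmetric part, as in path-following analyses such as [11].

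**Lemma 4.4.** *Let $\psi$ be a finite kernel, and consider a strictly feasible point of any problem with $\lambda_1(V)\ge a>0$. Suppose that $\alpha>0$ and $\Lambda>0$ satisfy*

*(a) $\alpha\delta\le a/4$;*

*(b) $\alpha\delta^2\le-t\psi'(t)$ for $a\le t\le a+2\alpha\delta$;*

*(c) on $[\lambda_1(V)-a/2,\infty)$, the function $\psi'$ is $\Lambda$-Lipschitz and $\psi'\ge-a\Lambda$.*

*Then the step $\alpha$ is strictly feasible, $\lambda_1(V_+)\ge a$, and*

$$\Psi(V_+)\le\Psi(V)-(2-\alpha\Lambda)\alpha\delta^2 .$$

*Proof.* Write $\lambda_i:=\lambda_i(V)$ and put

$$U:=V-\frac\alpha2\psi'(V),\qquad Q:=\frac\alpha2(D_X-D_S).$$

Then $V+\alpha D_X=U+Q$ and $V+\alpha D_S=U-Q$. Orthogonality gives $\|Q\|=\alpha\delta$. The eigenvalues $u_i=\lambda_i-\frac\alpha2\psi'(\lambda_i)$ of $U$ satisfy $\sum_i(u_i-\lambda_i)^2=\alpha^2\delta^2$. Hence $u_i-\alpha\delta\ge\lambda_i-2\alpha\delta>0$, so $U\pm Q\succ0$ and the step is strictly feasible.

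The same inequality gives

$$u_i^2-\alpha^2\delta^2\ge(\lambda_i-2\alpha\delta)^2\ge(\lambda_1-a/2)^2 .$$

We also have $u_i^2-\alpha^2\delta^2\ge a^2$. This follows from the last display if $\lambda_i\ge a+2\alpha\delta$. Otherwise (b) gives $u_i^2\ge\lambda_i^2-\alpha\lambda_i\psi'(\lambda_i)\ge a^2+\alpha^2\delta^2$. Thus

$$B:=U^2-Q^2\succeq t_*^2\mathbf E,\qquad t_*:=\max\{a,\lambda_1-a/2\}.$$

The matrix $V_+^2$ is similar to $(U+Q)(U-Q)$, whose symmetric part is $B$. By the real Schur form, the eigenvalues of $V_+^2$ are the numbers $o_i^TBo_i$ for some orthonormal basis $o_1,\dots,o_n$. This proves $\lambda_1(V_+)\ge a$.

The function $F(w):=\psi(\sqrt w)$ is convex, so Jensen's inequality gives

$$\Psi(V_+)=\sum_iF(o_i^TBo_i)\le\mathbf{Tr}\,F(B).$$

By (c), $F'\ge-\Lambda/2$ on $[t_*^2,\infty)$. The differences $\lambda_i(U^2)-\lambda_i(B)$ are nonnegative and sum to $\alpha^2\delta^2$. Consequently,

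$$\mathbf{Tr}\,F(B)\le\sum_i\psi(u_i)+\frac\Lambda2\alpha^2\delta^2 .$$

Finally, the Lipschitz bound gives $\sum_i\psi(u_i)\le\Psi(V)-2\alpha\delta^2+\frac\Lambda2\alpha^2\delta^2$. □

Iterations are counted in the usual way (compare [5, 14]).

**Lemma 4.5.** *Suppose that $\Psi\le\Psi_0$ after an update of $\mu$, where $\Psi_0\ge\tau$. If each inner iteration decreases $\Psi$ by at least $f(\Psi)$, with $f$ positive and nondecreasing, then the outer iteration contains at most $1+\int_\tau^{\Psi_0}dx/f(x)$ inner iterations.*

*Proof.* Each inner iteration other than the last moves $\Psi$ across a subinterval of $[\tau,\Psi_0]$ on which the integral of $1/f$ is at least $1$. These subintervals do not overlap. □

**Theorem 4.6.** *Let $q\ge e$, $\sigma\ge1$ and $\tau\ge1$. On every problem, the algorithm with kernel $\psi_{q,\sigma}$ and step size*

$$\hat\alpha:=\frac1{20\sigma(\log q)\delta}\min\Big\{1,\frac{q^\sigma\log q}\delta\Big\}$$

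*stays strictly feasible, and its number of inner iterations is*

$$\mathcal O\Big(\frac{\sigma\log q}\theta\Big(\sqrt n+\frac n{q^\sigma}\Big)\log\frac n\varepsilon\Big).$$

*Proof.* Pass to $\phi_p$ by Remark 3.3. In that normalization the threshold lies in $[1/p,\kappa n]$, and the step size is $\alpha=\frac1{20p\delta}\min\{1,e^p/\delta\}$.

We apply Lemma 4.4 with $a=\frac1{2p}$ and $\Lambda=20p\delta$. Condition (a) is clear, and (c) follows from Lemma 3.4. For $a\le t\le3a/2$,

$$-t\phi_p'(t)\ge\frac1{2p}\Big(e^{p-3/4}-\frac34\Big)\ge\frac{e^p}{20p}\ge\alpha\delta^2,$$

which gives (b). Updates of $\mu$ increase $\lambda_1(V)$, so $\lambda_1(V)\ge a$ throughout the run. Since $\alpha\Lambda\le1$, each step decreases $\Psi$ by at least

$$\alpha\delta^2\ge\frac1{20p}\min\Big\{\frac{\sqrt\Psi}2,\ e^p\Big\}.$$

If $\beta t\le1$, then $\phi_p(\beta t)\le\phi_p(t)$. Otherwise Lemma 3.2 gives $\phi_p(\beta t)\le\beta^2t^2/2\le\beta^2(1+2\phi_p(t))$. So we may take $\Psi_0=\beta^2(1+2\kappa)n$. By Lemma 4.5, an outer iteration has at most $1+80p\sqrt{\Psi_0}+20pe^{-p}\Psi_0$ inner iterations. Now use (2.2). □

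**Theorem 4.7.** *Let $1\le H\le\theta\sqrt n$. On every problem, the algorithm with kernel $\chi_H$, threshold $\tau=\theta^2n$ and step size $\alpha=\frac18\min\{1/H,\,H/\delta^2\}$ stays strictly feasible and takes $\mathcal O(\frac{\theta n}H\log\frac n\varepsilon)$ inner iterations.*

*Proof.* Apply Lemma 4.4 with $a=\frac12$ and $\Lambda=4H$. The minimum of two positive numbers is at most their geometric mean, so $\alpha\delta\le\frac18$. On $[\frac12,\frac34]$ we have $-t\chi_H'(t)=2Ht(1-t)\ge3H/8$, which gives (b). Condition (c) is immediate, and $\alpha\Lambda\le1$. Hence $\lambda_1(V)\ge\frac12$ throughout, and each step decreases $\Psi$ by at least $\frac18\min\{\Psi/(4H),H\}$.

Treating $\beta t\le1$ and $\beta t>1$ separately shows that $\chi_H(\beta t)\le2\beta^2\chi_H(t)+(\beta-1)^2$. So we may take $\Psi_0=3\beta^2\theta^2n$. By Lemma 4.5, an outer iteration has at most

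$$1+32H\log(3\beta^2)+\frac{24\beta^2\theta^2n}H=\mathcal O\Big(\frac{\theta^2n}H\Big)$$

inner iterations. Now use (2.2). □

The last two proofs also apply to any strictly feasible start with $\Psi\le\tau$ and $\lambda_1(V)\ge\frac12$. Combining them with the lower bound gives the exact orders.

**Corollary 4.8.** *(i) Let $\theta\sqrt n\ge1/c$ and $1\le H\le\theta\sqrt n$. The minimum of $I(\psi,\tau)$ over all finite kernels of height at most $H$ and all $\tau\le\kappa n$ is $\Theta(\frac{\theta n}H\log\frac n\varepsilon)$.*

*(ii) Let $\theta$ be fixed, $\tau\ge1$ and $n$ sufficiently large. If $q^\sigma\le\sqrt n$, then*

$$I(\psi_{q,\sigma},\tau)=\Theta\Big(\frac{\sigma\log q}{q^\sigma}\,n\log\frac n\varepsilon\Big).$$

*(iii) Let $\theta$ be fixed and $\tau\ge1$, and let $q,\sigma$ depend on $n$ with $q^\sigma\le n^{\mathcal O(1)}$. Then $I(\psi_{q,\sigma},\tau)=\mathcal O(\sqrt n(\log n)\log\frac n\varepsilon)$ if and only if $q^\sigma=\Omega(\sqrt n)$.*

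*Proof.* In (i) we have $H\le c\theta^2n$, so Theorems 4.3 and 4.7 both apply. For (ii), apply Theorem 4.3 to $\phi_p$ with $H=e^p/p$, and use Remark 3.3 and Theorem 4.6.

Sufficiency in (iii) follows from Theorem 4.6. If $q^\sigma\ne\Omega(\sqrt n)$, then for each $R\ge1$ there are infinitely many $n$ with $q^\sigma\le\sqrt n/R$. Since $(\log x)/x$ decreases for $x\ge e$, part (ii) gives

$$I=\Omega\Big(R\sqrt n\,\log\frac{\sqrt n}R\,\log\frac n\varepsilon\Big)$$

for these $n$, with a constant independent of $R$. This proves necessity. □

Below the threshold $q^\sigma=\sqrt n$, the example is close to the worst case even in the leading constant.

**Theorem 4.9.** *Fix $\theta$ and take $q=e$, $\tau=n$. Let $n\to\infty$ and $\sigma\to\infty$ with $e^\sigma=o(\sqrt n)$. Then, uniformly in $\varepsilon$,*

$$(1-o(1))\,TJ\le I(\psi_{e,\sigma},n)\le(2+o(1))\,TJ,\qquad T:=\frac{3e\theta}{8(1-\theta)}\,\frac{\sigma n}{e^\sigma}.$$

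*Proof.* The kernel is $\phi:=\phi_p$ with $p=\sigma$. Put $h:=e^{p-1}/p=\max_{t>0}te^{p(1-t)}$. Then $-t\phi'(t)\le h$, both $h$ and $T$ tend to infinity, and $4hT=\frac32(\beta^2-1)n$.

*Upper bound.* Fix $\zeta\in(0,1)$ and use $\alpha=(1-\zeta)h/\delta^2$. In an inner iteration $\delta\ge\sqrt n/2$, so $p\alpha\delta=o(1)$. Take $a=1/p$ and $\Lambda=20p\delta$. On $[a,a+2\alpha\delta]$ we have $-t\phi'(t)=(1-o(1))h$. By Lemma 3.4, Lemma 4.4 therefore applies for large $n$, with $\alpha\Lambda=o(1)$. Each step decreases $\Psi$ by at least $(2-o(1))(1-\zeta)h$.

Before an update, $\Psi\le n$ and $\phi(t)\ge\frac{t^2-1}2-\frac1p$ give $\|V\|^2\le(3+2/p)n$. As the barrier term is nonincreasing, the update raises $\Psi$ by at most $\frac12(\beta^2-1)\|V\|^2\le(1+o(1))4hT$. An outer iteration thus has at most $(2+o(1))T/(1-\zeta)$ inner iterations, and $\zeta$ is arbitrary.

*Lower bound.* Consider a terminating run on (4.1). Lemma 4.2(ii) applies with $H=eh=o(\sqrt n)$ and $\eta=o(1)$. An inner iteration that starts with $v\ge1$ has $\frac{v^2-1}2\ge\phi(v)\ge1-o(1)$, so both $v$ and $v_+$ are at least $\sqrt3-o(1)$. By induction, this holds for all inner iterations.

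Every outer iteration ends with $N\phi(v)\le n$, and hence with $v\le\sqrt3+o(1)$. So, apart from the first $\mathcal O(1)$ outer iterations, the inner iterations of each one take $v$ from $\beta\sqrt3+o(1)$ down to $\sqrt3+o(1)$.

If $r\le1$, maximizing over $\alpha$ in (4.4) gives

$$r_+^2\le1+\frac{2h^2}{N\phi'(v)^2}=1+o(1).$$

Together with Lemma 4.2(ii), this shows by induction that $r\le2v=\mathcal O(1)$ throughout.

Let $(r_k,v_k)$, $0\le k\le K$, be the iterates in one of the later outer iterations. Put $g_k:=\phi'(v_k)$ and $x_k:=Ng_k(v_k-v_{k+1})$. The $g_k$ are positive and decreasing. Multiplying the second equation of (4.4) by $2Ng_k^2$ gives

$$x_k^2\le2N\big(g_k^2r_k^2-g_{k+1}^2r_{k+1}^2\big)+4hx_k .$$

By convexity, $x:=\sum_kx_k\ge N(\phi(v_0)-\phi(v_K))=(1-o(1))4hT$, which is of order $n$. Summation and the Cauchy–Schwarz inequality give

$$\frac{x^2}K\le\mathcal O(n)+4hx=(1+o(1))4hx .$$

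Thus $K\ge(1-o(1))T$. Since $J\to\infty$ by (2.2), the claim follows. □

Finally, we consider the default step size $\bar\alpha=1/(7(\log q)^2\sigma\delta)$ of [6]. Here a path-length argument, in the spirit of [13], covers all parameters.

**Proposition 4.10.** *Let $q\ge e$ and $\sigma\ge1$, and let $n$ exceed a constant depending only on $\bar\theta$ and $\kappa$. Every run on (4.1) with kernel $\psi_{q,\sigma}$ and step sizes at most $\bar\alpha$ has $\Omega(\sigma(\log q)^2\sqrt n\log\frac n\varepsilon)$ inner iterations.*

*Proof.* By (4.4) and Remark 3.3, an inner iteration changes $v$ by at most

$$\frac{\alpha\delta}{\sqrt N}\le s:=\frac1{7\sigma(\log q)^2\sqrt N}\le\frac17 .$$

Since $v$ decreases only from values above $1$, we always have $v\ge\frac67$. Each update of $\mu$ therefore raises $v$ by at least $\theta/3$. If the run terminates, then its final value of $v$ is at most $M$, by (4.5). So the number of inner iterations is at least $(\theta J/3-M)/s$, and (2.2) completes the proof. □

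**Remark 4.11.** For fixed $\theta$, the bound in [6, Theorem 4.9] has order $(\log q)^{3/2}\sigma\tilde\Psi_0^{1/2}\log\frac n\varepsilon$, where $\tilde\Psi_0=\Theta(n\log q)$. Proposition 4.10 shows that this order is exact. The shorter form $\mathcal O((\log q)^{3/2}\sqrt n(\log n)\log\frac n\varepsilon)$ in [6, Remark 4.10] drops the dependence of $\tilde\Psi_0$ on $q$, so for the step $\bar\alpha$ it does not hold uniformly in $q$. With the step $\hat\alpha$ and $\sigma=\max\{1,\frac{\log n}{2\log q}\}$, Theorem 4.6 gives the uniform bound $\mathcal O(\sqrt n\log(qn)\log\frac n\varepsilon)$.

**Remark 4.12.** Our lower bounds use the central start and, as in [6], a common primal and dual step size. Problem (4.1) has no strictly complementary solution, and we make no lower bound claim for LO. For free step sizes and $q^\sigma\gg\sqrt n$, a range that includes the parameters chosen in [6], our upper and lower bounds do not match. We do not determine the order of $I(\psi_{q,\sigma},\tau)$ in that range.

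## References

[1] W. Ai and S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM J. Optim.* 16 (2005), 400–417.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* 2 (2018), 140–178.

[3] X. Allamigeon, S. Gaubert and N. Vandame, No self-concordant barrier interior point method is strongly polynomial, arXiv:2201.02186, 2022.

[4] Y.Q. Bai, M. El Ghami and C. Roos, A new efficient large-update primal-dual interior-point method based on a finite barrier, *SIAM J. Optim.* 13 (2003), 766–782.

[5] Y.Q. Bai, M. El Ghami and C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM J. Optim.* 15 (2004), 101–128.

[6] G.-M. Cho, Large-update primal-dual interior-point algorithm for semidefinite optimization, *Pac. J. Optim.* 11 (2015), 29–36.

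[7] Zs. Darvay and P.R. Takács, Large-step interior-point algorithm for linear optimization based on a new wide neighbourhood, *Cent. Eur. J. Oper. Res.* 26 (2018), 551–563.

[8] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.* 113 (2008), 1–14.

[9] M. El Ghami, C. Roos and T. Steihaug, A generic primal-dual interior-point method for semidefinite optimization based on a new class of kernel functions, *Optim. Methods Softw.* 25 (2010), 387–403.

[10] Y. Li and T. Terlaky, A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log\frac{\mathrm{Tr}(X^0S^0)}\epsilon)$ iteration complexity, *SIAM J. Optim.* 20 (2010), 2853–2875.

[11] R.D.C. Monteiro, Primal-dual path-following algorithms for semidefinite programming, *SIAM J. Optim.* 7 (1997), 663–678.

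[12] Y. Nesterov and M.J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Math. Oper. Res.* 22 (1997), 1–42.

[13] Y. Nesterov and M.J. Todd, On the Riemannian geometry defined by self-concordant barriers and interior-point methods, *Found. Comput. Math.* 2 (2002), 333–361.

[14] J. Peng, C. Roos and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, Princeton, 2002.

[15] M.J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.* 62 (1996), 233–252.
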